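# A short convergence proof for the Gauss-Newton short-step algorithm in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Key words:** Semidefinite programming, Gauss-Newton direction, central path.
**MSC:** 90C22, 90C51, 65K05.

## Abstract

We derive the convergence theorem of Kruk and Wolkowicz for the Gauss-Newton short-step algorithm from one elementary lemma. We assume a well-centered start, a short step, and a lower bound on the smallest singular value of the Jacobian at the central path points that the algorithm targets. We obtain the original iteration bounds with explicit constants, and need no hypothesis on the largest singular value. The original statement asks for the singular value bound only at parameters above the tolerance, although its proof uses the bound at every target. An example shows that this correction to the statement is necessary.

## 1 The Gauss-Newton iteration

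The aim of this note is to simplify the proof of the main result of Kruk and Wolkowicz [6, Theorem 3.3]. The Gauss-Newton direction for semidefinite programs comes from [5], and a scaled variant is analysed in [3]. The argument of [6], the only earlier proof of the theorem that we know, passes through perturbation bounds for pseudo-inverses, two radii of convergence and the condition number of the Jacobian. We replace these by Lemma 2.1. The result is Theorem 3.1, whose proof occupies Sections 2 and 3. Section 4, which that proof does not use, justifies our one correction to the statement.

Consider the pair

$$\min\{\langle C,X\rangle \mid \mathcal A(X)=b,\ X\succeq0\},\qquad \max\{\langle b,y\rangle \mid \mathcal A^*(y)+Z=C,\ Z\succeq 0\}, \tag{1}$$

where $C,X,Z$ lie in the space $\mathbb S^n$ of symmetric matrices and $\mathcal A:\mathbb S^n\to\mathbb R^m$ is linear. Matrices carry the Frobenius norm, product spaces the Euclidean norm, and linear maps the operator norm. Logarithms are to base 2, with $\log 0=-\infty$.

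**Assumptions 1.1** *As in [6], we suppose the following.*

- *Both problems in (1) are strictly feasible.*
- *The map $\mathcal A$ is onto.*
- *The primal-dual optimal solution is unique and strictly complementary.*

For $s=(X,y,Z)$ and $h=(h_X,h_y,h_Z)$ in $\mathbb S^n\times\mathbb R^m\times\mathbb S^n$, put

$$F_\mu(s)=\begin{bmatrix}\mathcal A^*(y)+Z-C\\ \mathcal A(X)-b\\ ZX-\mu I\end{bmatrix},\qquad J(s)h=\begin{bmatrix}\mathcal A^*(h_y)+h_Z\\ \mathcal A(h_X)\\ Zh_X+h_ZX\end{bmatrix}. \tag{2}$$

Thus $J$ is the Jacobian of every $F_\mu$, and

$$\|F_\mu(s)-F_\nu(s)\|=\sqrt n\,|\mu-\nu|. \tag{3}$$

The only outside result that our proofs use is the existence of the *central path*. Under the first two assumptions, for each $\mu>0$ the map $F_\mu$ has exactly one zero $s(\mu)$ with $X,Z\succ0$, and $s(\mu)$ is continuous in $\mu$ (see, e.g., [4]).

Here is the algorithm of [6], with the iterates numbered. The symbol $\dagger$ denotes the Moore-Penrose inverse.

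> **Algorithm 1** Gauss-Newton short step
>
> Given $s_0$, $\ 0<\epsilon<\mu_0$ and $0<\tau<1$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Set the target $\mu_k=\tau^k\mu_0$ and the residual $r_k=\|F_{\mu_k}(s_{k-1})\|$.
> 2. If $\max\{\mu_k,r_k\}\le\epsilon$, stop and return $s_{k-1}$.
> 3. Set $s_k=s_{k-1}-J(s_{k-1})^\dagger F_{\mu_k}(s_{k-1})$.
>
> **end for**

## 2 Merit function and one step

This section estimates the effect of a single step on the merit function $\|F_\nu\|$ and on the distance to $s(\nu)$. We use two properties of (2). First, as in [6],

$$\|J(s)-J(s')\|\le\|s-s'\|, \tag{4}$$

because $\|(Z-Z')h_X+h_Z(X-X')\|\le\|s-s'\|\,\|h\|$ by the Cauchy-Schwarz inequality. Second, $F_\nu$ is quadratic and vanishes at $s(\nu)$, so the midpoint rule is exact:

$$F_\nu(s)=J\Big(\frac{s+s(\nu)}2\Big)\,\big(s-s(\nu)\big). \tag{5}$$

**Lemma 2.1** *Let $\nu>0$ and $0<\sigma\le\sigma_{\min}(J(s(\nu)))$. For any point $s$, with $t=\|s-s(\nu)\|$,*

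$$\|F_\nu(s)\|\ge t\,(\sigma-t/2). \tag{6}$$

*If $t\le 2\sigma/5$, then $J(s)$ has full column rank and $s_+=s-J(s)^\dagger F_\nu(s)$ satisfies*

$$\|s_+-s(\nu)\|\le \tfrac13t,\qquad \|F_\nu(s_+)\|\le\tfrac49\|F_\nu(s)\|. \tag{7}$$

**Proof.** The midpoint in (5) is at distance $t/2$ from $s(\nu)$, so (4) gives (6).

Let $t\le2\sigma/5$ and $e=s_+-s(\nu)$. By (4), $\sigma_{\min}(J(s))\ge3\sigma/5$. If $P=J(s)J(s)^\dagger$ is the orthogonal projection onto the range of $J(s)$, then

$$J(s)e=P\big[J(s)(s-s(\nu))-F_\nu(s)\big].$$

The midpoint is also at distance $t/2$ from $s$. Hence (4) and (5) give $\|J(s)e\|\le t^2/2$, and so $\|e\|\le 5t^2/(6\sigma)\le t/3$.

Finally, $F_\nu(s_+)=J(s(\nu)+e/2)\,e$ by (5), and $s(\nu)+e/2$ lies within $7t/6$ of $s$. Therefore

$$\|F_\nu(s_+)\|\le\|J(s)e\|+\tfrac76t\,\|e\|\le\tfrac89t^2\le\tfrac49\cdot\tfrac45\sigma t\le\tfrac49\|F_\nu(s)\|,$$

where the last inequality is (6). $\square$

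## 3 Convergence of the short-step algorithm

We now apply the lemma at the successive targets.

**Theorem 3.1** *Let $0<\epsilon<\mu_0$, $\ 0<\tau<1$ and $\sigma>0$. Suppose that $\sigma\le\sigma_{\min}(J(s(\mu_k)))$ at each target $\mu_k$ set by Algorithm 1, and that*

$$\|s_0-s(\mu_0)\|\le\frac\sigma4,\qquad \Delta:=(1-\tau)\sqrt n\,\mu_0\le\frac{\sigma^2}8. \tag{8}$$

*Then the Jacobian has full column rank at every iterate, and the algorithm stops. At the stopping index $k$,*

$$\mu_k\le\epsilon,\qquad\|F_{\mu_k}(\bar s)\|\le\epsilon,\qquad\|\bar s-s(\mu_k)\|\le\frac{5\epsilon}{4\sigma}. \tag{9}$$

*This holds both for the returned point $\bar s=s_{k-1}$ and for the point $\bar s=s_k$ that one more step would give. With $r_1=\|F_{\mu_1}(s_0)\|$, the index $k$ is bounded as follows.*

1. *If $0<\tau\le\frac12$, then $k\le3M+6$, where*
$$M=\max\left\{\log\frac{r_1}\epsilon,\ \log\frac{\mu_0\sqrt n}\epsilon\right\}. \tag{10}$$

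2. *If $\frac12<\tau<1$, then $k\le M+6$, where*
$$M=\max\left\{\log\frac{r_1}\epsilon,\ \frac{\log\frac{(2\tau-1)\epsilon}{2(1-\tau)\mu_0\sqrt n}}{\log\tau},\ \frac{\log\frac\epsilon{\mu_0}}{\log\tau}\right\}. \tag{11}$$

**Proof.** *The iterates follow the path.* Suppose that the algorithm reaches index $k$ with $\|s_{k-1}-s(\mu_{k-1})\|\le\sigma/4$, as it does for $k=1$. For $\mu\in[\mu_k,\mu_{k-1}]$ let $t=\|s(\mu)-s(\mu_k)\|$. By (6) and (3),

$$t(\sigma-t/2)\le\|F_{\mu_k}(s(\mu))\|=\sqrt n\,(\mu-\mu_k)\le\sigma^2/8.$$

This excludes $t=3\sigma/20$, for which the left side is $111\sigma^2/800$. Since $t$ is continuous in $\mu$ and vanishes at $\mu_k$, it stays below $3\sigma/20$. Thus

$$\|s_{k-1}-s(\mu_k)\|\le\frac\sigma4+\frac{3\sigma}{20}=\frac{2\sigma}5.$$

Lemma 2.1 now gives full rank, together with

$$\|s_k-s(\mu_k)\|\le\frac{2\sigma}{15}<\frac\sigma4,\qquad\|F_{\mu_k}(s_k)\|\le\frac49r_k. \tag{12}$$

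By induction, these facts hold at every index reached. If the algorithm stops at $k$, both choices of $\bar s$ have residual at most $\epsilon$ and lie within $2\sigma/5$ of $s(\mu_k)$. Then (6) gives (9).

*The algorithm stops.* By (12) and (3), $r_{k+1}\le\frac49r_k+\Delta\tau^k$. Let $\theta=\tau$ if $\tau>\frac12$, and $\theta=\frac34$ otherwise. Since $\tau\le\theta$ and $\frac45+(2\theta-1)\le\frac95\theta$, induction yields

$$r_k\le2^{1-k}r_1+\frac95\cdot\frac{\Delta\,\theta^k}{2\theta-1}.$$

Hence $r_k\le\frac1{10}\epsilon+\frac9{10}\epsilon$ and $\mu_k\le\epsilon$ as soon as

$$k\ge\max\left\{\log\frac{20r_1}\epsilon,\ \frac{\log\frac{(2\theta-1)\epsilon}{2\Delta}}{\log\theta},\ \frac{\log\frac\epsilon{\mu_0}}{\log\tau}\right\}.$$

In both cases $M>0$, the first entry is at most $M+5$, and the third is positive and at most $M$. The second is at most $M$ if $\tau>\frac12$. Otherwise it equals $\log(4\Delta/\epsilon)/\log\frac43\le\frac52(M+2)$. Rounding up gives the stated bounds. $\square$

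The quantities (10) and (11) are those in the $\mathcal O$-bounds of [6, Theorem 3.3], and (9) improves the distance $2\epsilon/\sigma$ obtained there. That theorem also involves an upper bound $\Sigma$ on the singular values. In place of (8) it makes the more restrictive assumption

$$\|s_0-s(\mu_0)\|\le\min\left\{\frac\sigma4,\frac{\sigma^2}{16\Sigma}\right\},\qquad\Delta\le\min\left\{\frac{\sigma^2}8,\frac{\sigma^3}{32}\right\}. \tag{13}$$

One hypothesis of Theorem 3.1 differs from the wording of [6]. There, $\sigma$ is required to bound the singular values only for $\epsilon<\mu<\mu_0$. The proof in [6] nevertheless applies the bound at every target, including the last, which is at most $\epsilon$. We have assumed the bound at those same targets. Section 4 shows that the statement with the range $\epsilon<\mu<\mu_0$ is false.

Under Assumptions 1.1, a single $\sigma>0$ serves for all of $(0,\mu_0]$. Indeed, the path converges to the optimal solution, and $J$ has full column rank on the path and at that solution [5]. Alternatively, one may keep the original range and prevent the targets from leaving it.

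**Corollary 3.2** *Suppose that (8) holds and that $0<\sigma\le\sigma_{\min}(J(s(\mu)))$ for $\epsilon<\mu<\mu_0$. If Algorithm 1 uses the targets $\mu_k=\max\{\tau^k\mu_0,\epsilon\}$, then all conclusions of Theorem 3.1 hold.*

**Proof.** By continuity the singular value bound extends to $\mu=\epsilon$, so it holds at every target. The preceding proof uses only two other facts about the targets: $0\le\sqrt n(\mu_k-\mu_{k+1})\le\Delta\tau^k$ for $k\ge0$, and $\mu_k\le\epsilon$ once $\tau^k\mu_0\le\epsilon$. Both remain true. $\square$

## 4 Targets below the tolerance

In the following example the central path turns sharply below the tolerance, and the iterates miss the turn.

**Proposition 4.1** *There are a pair (1) satisfying Assumptions 1.1, a point $s_0$ with $X_0,Z_0\succ0$, and parameters satisfying (13), with these properties.*

1. *The singular values of $J(s(\mu))$ lie in $(\sigma,\Sigma)$ for all $\mu\in[\epsilon,\mu_0]$.*
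2. *Even if Algorithm 1 is continued indefinitely, no iterate $s_k$ and no $\nu\in(0,\epsilon]$ satisfy both $\|F_\nu(s_k)\|\le\epsilon$ and $\|s_k-s(\nu)\|\le2\epsilon/\sigma$.*

**Proof.** *The problem.* Let $N\ge2$ be large, $c=N^{-1/2}$, $n=N+2$ and $m=1$. Take $\mathcal A(X)=\langle A,X\rangle$, with

$$A=\operatorname{Diag}(1,-1,-cI_N),\qquad b=-1,\qquad C=\operatorname{Diag}(0,1,I_N).$$

For $w=(u,v,p)$, let $S(w)$ be the point

$$X=\operatorname{Diag}(v+p-1,\ p,\ cvI_N),\qquad y=-u,\qquad Z=\operatorname{Diag}\big(u,\ 1-u,\ (1-cu)I_N\big).$$

It satisfies the linear constraints, and $S(\frac12,1,1)$ is strictly feasible. The dual problem is to maximize $u$ over $[0,1]$. So the optimal slack is $Z=\operatorname{Diag}(1,0,(1-c)I_N)$, and complementarity forces $X=\operatorname{Diag}(0,1,0)$. Thus Assumptions 1.1 hold.

We have $F_{c\lambda}(S(w))=\big(0,0,\operatorname{Diag}(G_1,G_2,cG_3I_N)\big)$, where

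$$G(w;\lambda,c)=\big((v+p-1)u-c\lambda,\ \ (1-u)p-c\lambda,\ \ (1-cu)v-\lambda\big).$$

Suppose that $u<1$ and that $G'=\partial_wG$ is nonsingular. If $J(S(w))h=0$, then $h_Z=-h_yA$ and $Zh_X=-h_ZX$ are diagonal. Only the first diagonal entry of $Z$ can vanish, so the symmetric matrix $h_X$ is diagonal, with its last $N$ entries equal. Hence $h$ is a direction within the family $S$, and nonsingularity of $G'$ gives $h=0$. Newton's step for $G$ solves the Gauss-Newton equation exactly, so the two steps coincide at such points.

*The parameters.* Put $\mu_0=2c$. At $c=0$ and $\lambda=2$, the point $(0,2,0)$ is a nondegenerate zero of $G$. It continues to a zero $w(c)$ for small $c>0$. The equations force $u,p>0$ there, so $S(w(c))=s(\mu_0)$. As $N\to\infty$, its matrices $X$ and $Z$ approach $E=\operatorname{Diag}(1,0,\dots,0)$ and $I-E$ in spectral norm.

At $X=E$ and $Z=I-E$, we can recover $h$ from $Jh=(R,\beta,W)$ as follows.

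- First, $h_y=R_{11}-W_{11}$ and $h_Z=R-h_yA$.
- Next, $(I-E)h_X=W-h_ZE$ and symmetry determine all of $h_X$ except its $(1,1)$ entry.
- That entry comes from $\langle A,h_X\rangle=\beta$.

Since $\|A\|=\sqrt3$, both $J$ and this recovery map have norms bounded independently of $N$. Changing $X$ and $Z$ by at most $\xi$ in spectral norm changes $J$ by at most $2\xi$. So there are constants $0<\sigma<1<\Sigma$ such that, for all large $N$, the singular values of $J(s(\mu_0))$ lie in $(\sigma,\Sigma)$. For each such $N$, choose $\epsilon<\mu_0$ close enough to $\mu_0$ that property 1 holds.

Fix $\tau\in(0,1)$ with $3(1-\tau)\le\sigma^3/32$ and with $\lambda_k:=2\tau^k\ne1$ for all $k$. Fix $\eta>0$ with $2\eta\le\sigma^2/(16\Sigma)$. Neither depends on $N$. Start from $s_0=S(w_0)$, where $w_0=w(c)+(\eta,0,0)$. Then $\sqrt n\mu_0\le3$ and $\|s_0-s(\mu_0)\|=2\eta$, so (13) holds. Also $X_0,Z_0\succ0$ for large $N$.

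*The iterates.* At $c=0$, Newton's iteration for $G$ with parameters $\lambda_1,\lambda_2,\dots$ gives

$$v_k=\lambda_k,\qquad p_k=0,\qquad u_0=\eta,\qquad u_{k+1}=\frac{\lambda_k-\lambda_{k+1}}{\lambda_k-1}\,u_k.$$

The multipliers are nonzero and tend to zero. After decreasing $\eta$, we therefore have $0<|u_k|<1$ for all $k$, and $w_k\to0$. Along this sequence $\det G'=(1-v_k)(1-u_k)\ne0$.

The origin is a nondegenerate zero of $G(\cdot\,;0,0)$, so the Newton map fixes it and has zero derivative there. Hence there are $\rho\in(0,\frac14]$ and $\delta>0$ such that, whenever $0\le\lambda,c\le\delta$, the Newton map is defined on the ball $\|w\|\le\rho$ and sends it into itself. Choose $k_0$ such that $\lambda_{k_0}\le\delta$ and, at $c=0$, $\|w_{k_0}\|<\rho$.

The finitely many iterates $w_0,\dots,w_{k_0}$ depend continuously on $c$ near $0$. So for large $N$ we have $s_k=S(w_k)$ for all $k$, and there is $\gamma>0$, independent of $N$, such that

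$$|(Z_kX_k)_{11}|\ge\gamma\quad(k\le k_0),\qquad\qquad\|w_k\|\le\rho\quad(k\ge k_0).$$

Let $0<\nu\le\epsilon<2c$, with $N$ large. For $k\le k_0$ we get $\|F_\nu(s_k)\|\ge\gamma-2c>\epsilon$. For $k\ge k_0$ we get $(X_k)_{11}=v_k+p_k-1\le-\frac12$. The corresponding entry of $s(\nu)$ is positive, so $\|s_k-s(\nu)\|\ge\frac12>2\epsilon/\sigma$. $\square$

## 5 Towards longer steps

The outline of our argument is that of [6]: keep the iterates near the path, contract the merit function, and account for the change of target by (3). The distance estimate in (7) is the classical local estimate for zero-residual Gauss-Newton; see [2], and [7] for a sharp form. Continuation for overdetermined systems is studied in [1], and the continuity argument in Section 3 is a standard device in that setting.

The simplification comes from bounding $J(s)e$ before bounding $e$. In [6] the new residual is estimated by $2\Sigma\|e\|$, which brings in the condition number and a second, smaller neighbourhood. Here the orthogonal projection and the midpoint identity bound it directly by $\frac89t^2$, so one neighbourhood suffices.

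The admissible step still depends on $\sigma$, and we claim no polynomial complexity bound. The long-step question raised in [6] is not addressed here. Proposition 4.1 shows that an answer based on full steps will have to guard against convergence to a solution of the optimality equations outside the semidefinite cone.
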